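# Sequential MaxScore Is PSPACE-Complete with Deterministic Runtimes and EXPTIME-Complete with Random Runtimes

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that randomized algorithms may be run repeatedly until a deadline, and that only the best result on each problem instance is kept. How hard is it to choose the runs optimally? Shperberg, Shimony, and Yehezkel proved this MaxScore problem NP-hard for one instance, deterministic runtimes, and a schedule fixed in advance. They left the adaptive version open.

We classify it for known, independent distributions with numbers written in binary. The adaptive problem is PSPACE-complete with deterministic runtimes and EXPTIME-complete with random runtimes. In the latter case, finding an optimal first run provably requires time that grows as a fixed power of the time limit. The non-adaptive problem with random runtimes is PSPACE-complete. All lower bounds hold for a single problem instance.

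## 1 Introduction

A portfolio of algorithms is useful only together with a rule for dividing the available time among them. Shperberg, Shimony, and Yehezkel (2019) formalized this task for optimization as the MaxScore problem, motivated by combining agent programs that play Angry Birds. A controller repeatedly picks an agent and a game level, and observes a score and a runtime. At the deadline it receives the sum of its best scores on the levels.

Their Theorem 1 states that MaxScore is NP-hard with one level, independent scores, and deterministic runtimes. It concerns the *linear* setting, where all runs are chosen beforehand. They conjectured that the *sequential* setting, where choices may depend on earlier results, is at least as hard under the same restrictions. They also gave a dynamic program that is pseudo-polynomial for a bounded number of levels.

This paper proves the conjecture and determines the complexity of three of the four basic versions. In the table, numbers are written in binary. Every lower bound holds for one level, and every upper bound holds for any number of levels.

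| | Deterministic runtimes | Random runtimes |
|---|---|---|
| Linear | NP-hard (2019) | **PSPACE-complete** (Theorem 4) |
| Sequential | **PSPACE-complete** (Theorem 1) | **EXPTIME-complete** (Theorem 2) |

After defining the problem (Section 2), we treat deterministic runtimes (Section 3) and random runtimes (Section 4). Section 4 also shows, without any complexity assumption, that the dynamic program's polynomial dependence on the time limit cannot be avoided (Theorem 3). Related work is discussed in Section 5, and the proofs are in the appendices.

## 2 Formal Problem Statement

A MaxScore problem $(I,A,T,P)$ consists of problem instances $I$, agents $A$, a time limit $T$, and a distribution model $P$. In each round we select a pair $(a,l)\in A\times I$ and observe the score and runtime of that run. Pairs may be selected repeatedly.

A run *counts* if the total runtime up to and including it is at most $T$. The process ends at the first run that does not count. The final score is the sum, over $l\in I$, of the best counted score on $l$, or 0 if there is none.

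A *sequential* policy maps histories to pairs. A *linear* policy is a fixed sequence of pairs, of any length. The *value* of a policy is its expected final score. Randomizing or stopping early never increases the optimal value, so we use deterministic policies and allow stopping when convenient. The decision problem asks whether some policy has value at least a given rational $\theta$.

### Performance Models

We use the known i.i.d. model of Shperberg, Shimony, and Yehezkel (2019). Each pair has an explicitly listed finite distribution over non-negative rational scores, and another over positive integer runtimes. Probabilities are rational. All draws are independent, including the score and runtime of the same run. All numbers are written in binary.

## 3 Analysis: Deterministic Runtimes

Adaptivity helps even when each agent has only one non-zero score. Take unit runtimes and $T=2$. Agent A scores 4 with probability 0.5, and agent B scores 100 with probability 0.01. The best linear policy runs A twice and has value 3. Running A, and switching to B only after a success, has value 3.48.

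Such agents already suffice for hardness (see Appendices A and D for the proof):

**Theorem 1.** *The sequential setting of MaxScore with independent scores and deterministic runtimes is PSPACE-complete. It is PSPACE-hard even if $|I|=1$ and each agent has a single non-zero score.*

The linear setting is in PSPACE by Theorem 4, so it reduces in polynomial time to this restricted sequential problem. This proves the conjecture.

The difficulty in the reduction is that every agent is always available, so the rules impose no order on the runs. We design agents for which the best choice at each stage depends on the current best score. Running an agent too early then wastes information, and this enforces an order. The runtimes of the selected agents record the random outcomes in the remaining time.

Membership also needs an argument, since a policy may make exponentially many runs. The best scores can change only polynomially many times, however, and between changes the process follows a deterministic path.

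## 4 Analysis: Random Runtimes

### Complexity: Sequential Setting

With one instance and scores in $\{0,1\}$, the goal is simply to succeed once before the deadline. The only relevant state is then the remaining time. Even this case is as hard as the general problem (see Appendices B and D):

**Theorem 2.** *The sequential setting of MaxScore with independent scores and runtimes is EXPTIME-complete. It is EXPTIME-hard even if $|I|=1$, all scores are in $\{0,1\}$, and each agent has at most two possible runtimes.*

The reduction stores a machine configuration in the remaining time, and agents perform the machine's moves. Nothing prevents a policy from making an illegal move. To discourage this, agents occasionally "crash". A legal simulation can absorb a crash at no cost, whereas repairing an illegal one risks a second crash, which cannot be absorbed.

The encoding uses a constant number of bits per tape cell. This gives a lower bound in terms of $T$ itself (Appendix B):

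**Theorem 3.** *There is a constant $c>0$ such that no deterministic algorithm finds the first agent of an optimal sequential policy in time $T^c\cdot(\text{input length})^{O(1)}$. This holds even under the restrictions of Theorem 2.*

For $|I|=1$, dynamic programming takes time polynomial in $T$ and the input length. It is therefore optimal up to the value of the exponent.

### Complexity: Linear Setting

Random runtimes also raise the complexity when there is no adaptivity (see Appendices C and D):

**Theorem 4.** *The linear setting of MaxScore with independent scores and runtimes is PSPACE-complete. It is PSPACE-hard even if $|I|=1$ and all agents have the same score distribution on $\{0,1\}$.*

Here the reduction uses rare long delays. The probability that a prefix of the schedule misses the deadline is then nearly a quadratic function of the numbers of runs of the agents. We choose this function to penalize illegal computations.

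## 5 Discussion

We have classified sequential MaxScore with known independent distributions, and also its linear version with random runtimes. The lower bounds concern exact optimization and use exponentially small differences in value. They are consistent with the good empirical performance of greedy selection reported by Shperberg, Shimony, and Yehezkel (2019).

With one instance and unit runtimes, MaxScore resembles *ProbeMax*, in which each random variable can be sampled only once. Non-adaptive ProbeMax is NP-hard (see Mehta et al. 2020), and both versions have approximation schemes (Fu, Li, and Xu 2018; Segev and Singla 2021). Some variants of stochastic knapsack with single-use items are PSPACE-hard (Dean, Goemans, and Vondrák 2004). In these problems the set of unused items is part of the state. MaxScore has no such memory.

The closest techniques come from MDPs with budgets. Haase and Kiefer (2015) proved that deciding whether a cost constraint can be met with a given probability is PSPACE-complete for acyclic MDPs and EXPTIME-complete in general. We borrow their idea of rewarding the consumed budget, so that an upper bound acts as an exact target. They note that exponentially long paths obstruct this idea, because the probabilities become doubly exponentially small. We avoid that obstacle through the interactive proofs of Fortnow and Lund (1993). Balaji et al. (2019) proved that recognizing an optimal first action in an MDP with a binary horizon is EXPTIME-complete.

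Both MDP results use control states to restrict the available actions. Arul and Reichert (2013) obtained EXPTIME-hardness for counter games without control states by storing the state in the counter, as we do. Their games have an adversary who can punish illegal moves. In MaxScore, independent random events must play this role. Our token encoding of machines is standard for Petri nets (Jones, Landweber, and Lien 1977). The upper bound in Theorem 1 adapts the path-doubling method of Lueker, Megiddo, and Ramachandran (1990).

The best exponent in Theorem 3 remains to be determined; our proof gives only a small constant.

## Appendix A: Hardness in Theorem 1

The proof is by reduction from *subset-sum games*. Given non-negative integers $\alpha_{k,c}$, $\beta_{k,d}$ and $X$, with $c,d\in\{0,1\}$, decide whether

$$\exists c_1\forall d_1\cdots\exists c_{n-1}\forall d_{n-1}\exists c_n:\quad \sum_{k\le n}\alpha_{k,c_k}+\sum_{k<n}\beta_{k,d_k}=X.$$

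This problem is PSPACE-complete (Travers 2006; Fearnley and Jurdziński 2015). We first build a base problem that forces an order of runs, and then perturb it. Notation is local to each appendix.

### The Base Problem

Let $H=2^{n+2}$, $\varepsilon=1/(4H^4)$, $\mu_0=0$, and $\mu_k=2^k$ for $k\ge1$. The time limit is $2^n-1$. For $0\le b<k\le n$, agent $(k,b)$ has *class* $k$ and runtime $2^{n-k}$. It scores $v_{k,b}$ with probability $p_{k,b}$ and 0 otherwise, where

$$v_{k,b}=\mu_k+\mu_b/2,\qquad p_{k,b}=2\varepsilon^k(2\mu_k-\mu_b).$$

We say that the score $v_{k,b}$ has class $k$, and that 0 has class 0. Scores of class $k\ge1$ are integers in $[2^k,1.25\cdot2^k]$, and $\varepsilon^k\le p_{k,b}\le H\varepsilon^k$. We use two facts.

**(F1)** If the current best score $y$ has class $b<k$, then agent $(k,b)$ has an expected improvement at least $\varepsilon^k$ larger than that of any other agent of class $k$. Indeed,

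$$p_{k,b'}(v_{k,b'}-y)=\varepsilon^k\left[(2\mu_k-y)^2-(\mu_{b'}-y)^2\right],$$

the squares are integers, and $\mu_b$ is the unique $\mu_{b'}$ nearest to $y$.

**(F2)** All runs of classes $k$ and above together raise the expected score by at most $H^3\varepsilon^k$. There are fewer than $H$ runs, and each such run has expected score at most $H^2\varepsilon^k$.

Let $W(t,y)$ be the optimal value with remaining time $t$ and best score $y$. Let $Q_a(t,y)$ be the optimal value when agent $a$ is run first.

**Lemma 1.** *Let $1\le i\le n$ and $2^{n-i}\le t<2^{n-i+1}$, and let $y$ have class $b<i$. Put $a^\ast=(i,b)$. Every other first choice, including stopping, has value at most $Q_{a^\ast}(t,y)-\varepsilon^{2n}$.*

*Proof.* Use induction on $t$. We have $Q_{a^\ast}(t,y)\ge y+g$, where $g=p_{a^\ast}(v_{a^\ast}-y)\ge\varepsilon^i$. This handles stopping, and agents that do not fit. Let $a\ne a^\ast$ fit. Its class is some $l\ge i$. Put $t'=t-2^{n-l}$.

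Suppose first that $t'<2^{n-i}$, so only classes above $i$ fit afterwards. Then

$$Q_a(t,y)\le y+g-\varepsilon^i+H^3\varepsilon^{i+1}.$$

For $l=i$ this follows from (F1) and (F2). For $l>i$ it follows from (F2) and $g\ge\varepsilon^i$. The loss is at least $\varepsilon^i/2\ge\varepsilon^{2n}$.

Now suppose that $t'\ge2^{n-i}$, so $l>i$. By induction, $a^\ast$ is optimal at $(t',y)$. Put $s=t-2^{n-i}$ and $t''=t'-2^{n-i}$. Let $Y$ equal $v_{a^\ast}$ with probability $p_{a^\ast}$, and $y$ otherwise. Expanding the two runs gives

$$Q_a(t,y)=E[Q_a(s,Y)]+p_a\left[W(t',v_a)-W(t'',v_a)\right].$$

Only classes $l$ and above can improve on $v_a$. By (F2), the last term is at most $H^4\varepsilon^{2l}\le\varepsilon^{i+l}/4$.

On the other hand, $Q_{a^\ast}(t,y)=E[W(s,Y)]$, and $W(s,Y)\ge Q_a(s,Y)$. The two values of $Y$ have different classes below $l$, and each has probability at least $\varepsilon^i$. So for one of them, $y'$, the agent $a'=(l,\text{class of }y')$ differs from $a$. Since $0\le W(t'',z)-z\le H^3\varepsilon$ for every $z$, (F1) gives

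$$\begin{aligned}Q_{a'}(s,y')-Q_a(s,y')&=p_{a'}[W(t'',v_{a'})-W(t'',y')]-p_a[W(t'',v_a)-W(t'',y')]\\&\ge\varepsilon^l-2H^4\varepsilon^{l+1}=\varepsilon^l/2.\end{aligned}$$

Hence $Q_{a^\ast}(t,y)-Q_a(t,y)\ge\varepsilon^{i+l}/2-\varepsilon^{i+l}/4\ge\varepsilon^{2n}$. □

The optimal base policy thus runs classes $1,\dots,n$ once each, in order, always taking $b$ to be the class of the best score so far. Its value $G$ is computable in polynomial time by tracking the distribution of the best score. Each of its histories has probability at least $\varepsilon^{n^2}$. A policy that deviates with positive probability therefore has value at most $G-\gamma$, where $\gamma=\varepsilon^{n^2+2n}$.

### The Reduction

Let $Z$ be $1+X$ plus the sum of all the $\alpha$'s and $\beta$'s. Set

$$T=2Z(2^n-1)+Z+X,\qquad q=\frac{\gamma}{4TH},\qquad \rho=\frac{q\varepsilon^n}{2Z},\qquad \pi_k=\prod_{l=k+1}^n(1-p_{l,k})\ge\frac12.$$

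Replace each base agent $(k,b)$ by two *main* agents $(k,b,c)$, for $c\in\{0,1\}$. The *offset* of $(k,b,c)$ is $x=\alpha_{k,c}+\beta_{k-1,d}$, where $d=1$ if $b=k-1$ and $d=0$ otherwise. For $k=1$ the $\beta$ term is omitted. The agent has runtime $2Z\cdot2^{n-k}+x$, and with probability $p_{k,b}$ it scores

$$v_{k,b}+\frac{\rho x}{p_{k,b}\pi_k}.$$

The added term is at most $q<1$. So the classes remain ordered, and all these scores are at most $H-1$. Finally, add a *checker* agent with runtime $Z$ that scores $H$ with probability $q$. The threshold is

$$\theta=(1-q)(G+\rho X)+qH\ \ge\ G.$$

All these numbers have polynomial length.

We may assume that checker runs come last. To see this, postpone each counted checker run, reserving its time and continuing as if it had failed. If a postponed run succeeds, the score is the largest possible. Otherwise the score is unchanged.

Since $T<2Z\cdot2^n$, the counted main runs define a feasible base policy. If it deviates from the optimal base policy, the value is at most $G-\gamma+q+TqH<\theta$.

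Consider a policy that does not deviate. Let $d_k$ indicate success of run $k$; every pattern of successes has positive probability. Run $k$ has $b=k-1$ exactly when $d_{k-1}=1$. The only freedom in the main runs is to choose $c_k$ as a function of $d_1,\dots,d_{k-1}$. These policies thus correspond to strategies in the game, and the total offset $\sigma<Z$ is the game's sum.

After the $n$ main runs, the remaining time is $Z+X-\sigma$, which lies in $(0,2Z)$. One checker run fits if $\sigma\le X$, and we may assume it is made. None fits otherwise.

Let $Y$ be the best main score, which comes from the last success. Given the history before run $k$, that run is the last success with probability $p_{k,b}\pi_k$. Hence $E[Y]=G+\rho E[\sigma]$, and the value is

$$E\left[Y+q(H-Y)\mathbf 1_{\sigma\le X}\right]=\theta+E\left[(1-q)\rho(\sigma-X)-q(H-Y)\mathbf 1_{\sigma>X}\right].$$

The expression in the last expectation is zero if $\sigma=X$. It is negative otherwise, because $\rho Z<q$ and $H-Y\ge1$. So value $\theta$ is attainable exactly when some strategy always reaches $X$. □

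## Appendix B: Hardness in Theorem 2, and Proof of Theorem 3

We simulate one-tape machines that play against nature (Papadimitriou 1985). Their states are *choice*, *coin*, *accepting* or *rejecting* states. In a choice state, a strategy that sees the history selects one of the transitions for the scanned symbol. A coin state leaves the tape and head unchanged, and passes to one of two distinct non-coin states with equal probability. We use two published results.

* **Fortnow and Lund (1993).** Every language in EXPTIME has a public-coin interactive proof with a polynomial-space, exponential-time verifier. Equivalently, it has such a machine, within these bounds, whose maximal acceptance probability is at least $2/3$ on members and at most $1/3$ on non-members.
* **Chandra, Kozen, and Stockmeyer (1981).** Every language in $\mathrm{DTIME}(2^{O(n)})$ is accepted by an alternating machine in space $O(n)$.

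### Tokens and Agents

Fix a machine and an input on which it uses $s$ cells and always halts within $N$ moves. Let $K=N+s+2$ and $p=1/(6N)$.

A configuration is represented by one *cell token* (position, symbol) for each cell, and one *head token* (position, state). Number these token types $1,\dots,d$. There is one further type, the *spare* $z$. The vector $x_0$ holds the tokens of the initial configuration and one spare.

Each agent removes a fixed set of tokens, called its *demand*, and may have a further effect. Token counts may become negative. The probabilities below are *nominal*; the actual ones are defined later.

1. There is a *step* agent for each position and each choice-state transition that stays on the tape. It demands the corresponding head and cell tokens. With probability $1-p$ it adds the resulting head and cell tokens. With probability $p$ it *crashes*: it adds nothing, and also removes a spare.
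2. There is a *coin* agent for each head token of a coin state. It demands that token and adds one of its two successors, each with probability $1/2$.
3. There is an *eraser* for each token type, including $z$. It demands that token and adds nothing. Erasers of non-accepting head tokens are called *penalized*.
4. The *idle* agent demands and adds nothing.

An *outcome* $u$ is the vector of tokens removed minus tokens added. Write $\nu_a(u)$ for its nominal probability under agent $a$, and $x_r$ for the token vector after $r$ runs. For $r\le K$, its entries have absolute value at most $K+1$.

### Runtimes and Scores

Let $B=(K+1)2^{d+1}$ and $C=B^4$. Define

$$\varphi(x)=\sum_{j\le d}2^jx_j+B\sum_{j\le d}x_j+B^2\sum_{j\text{ coin}}x_j+B^3x_z,$$

where the third sum is over head tokens of coin states. We call the three sums and $x_z$ the four *digits* of $x$. Write $\varphi(x)=\sum_j\omega_jx_j$.

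If all $|x_j|\le K+1$, every digit has absolute value below $B$. So $\varphi(x)=0$ only if all four digits vanish, and $\sum_j\omega_j|x_j|<C$.

Outcome $u$ has runtime $2C+\varphi(u)$, and the time limit is $T=2CK+\varphi(x_0)$. Different outcomes of an agent have different runtimes, so a policy observes them. The time remaining after $r\le K$ runs is $2C(K-r)+\varphi(x_r)$. Thus the first $K-1$ runs count, run $K$ counts exactly when $\varphi(x_K)\ge0$, and no later run counts.

Set

$$\eta=\frac{p^2}{4C^2},\qquad \delta=\eta^2C^2=\frac{\eta p^2}{4},\qquad \lambda=1-\frac1K,\qquad \Phi(x)=\prod_j(1+\eta\omega_j)^{x_j}.$$

Since $t-t^2/2\le\ln(1+t)\le t$ for $t\ge0$, vectors with all $|x_j|\le K+1$ satisfy

$$|\ln\Phi(x)|\le\eta C,\qquad |\ln\Phi(x)-\eta\varphi(x)|\le\delta.\tag{1}$$

Let $\Psi_a=\sum_u\nu_a(u)/\Phi(u)$. The actual probability of outcome $u$ is $P_a(u)=\nu_a(u)/(\Phi(u)\Psi_a)$. Independently of the outcome, agent $a$ scores 0 with probability $f_a=\lambda\kappa_a\Psi_a$, and 1 otherwise. Here $\kappa_a=1+\delta$ for penalized erasers, and $\kappa_a=1$ for all other agents. By (1) and $4\eta C\le1/K$,

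$$\ln f_a\le-1/K+\delta+\eta C\le-\eta C-\eta.\tag{2}$$

So $f_a$ is a valid probability. The problem is constructed in time polynomial in $s$ and $\log N$.

### The Value of a Policy

Nothing matters after a counted score of 1. We may therefore assume that a policy makes $K$ runs and acts as if all scores were 0. Let $R$ be its number of penalized runs, and $a_K$ its last agent.

We have $f_aP_a(u)=\lambda\kappa_a\nu_a(u)/\Phi(u)$, and the outcomes sum to $x_0-x_K$. Multiplying along each play shows that

$$1-\text{value}=\Theta\cdot E[\Lambda],\qquad\Theta=\frac{\lambda^K}{\Phi(x_0)},\tag{3}$$

where

$$\Lambda=(1+\delta)^R\,\Phi(x_K)\cdot\begin{cases}1&\text{if }\varphi(x_K)\ge0,\\ 1/f_{a_K}&\text{if }\varphi(x_K)<0.\end{cases}$$

In (3) and in the rest of this appendix, expectations and probabilities are nominal. By (1) and (2),

$$\Lambda\ge1-\delta\ \text{ always},\qquad\Lambda\ge1-\delta+\eta\ \text{ if }\varphi(x_K)\ne0.\tag{4}$$

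A run is *legal* if all the tokens it demands are present. While all runs are legal, the coin runs and the non-crashing step runs simulate a computation of the machine. The non-spare tokens present then form a subset of its current configuration. A play is *clean* if all runs are legal, $R=0$, and $x_K=0$.

**Lemma 2.** *(a) A strategy that accepts with probability $w$ yields a policy with $E[\Lambda]\le1+\delta(1-w)$. (b) Every policy satisfies $E[\Lambda]\ge1+\delta\Pr[\text{the play is not clean}]$.*

*Proof.* (a) Follow the strategy until the machine halts or a crash occurs. Erase the at most $s+2$ remaining tokens, and then idle. This gives $x_K=0$. Hence $\Lambda=1+\delta$ if a rejecting state was reached, and $\Lambda=1$ otherwise.

(b) Clean plays have $\Lambda=1$. If all runs are legal, the non-spare counts are non-negative, so $\varphi(x_K)=0$ implies $x_K=0$. By (4) and $\eta\ge2\delta$, every all-legal play that is not clean has $\Lambda\ge1+\delta$.

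Now condition on a history at which the first illegal run is selected. Let $x$ be the token vector at that moment, and let $j$ be a demanded type with $x_j\le0$. It suffices to show that $\varphi(x_K)\ne0$ with conditional probability at least $p^2/2$. By (4), the conditional expectation of $\Lambda$ is then at least $1-\delta+\eta p^2/2=1+\delta$.

If $j=z$, the last digit ends negative, because spares are never added. So let $j\ne z$, and consider the runs from the illegal one onward. With probability at least $p^2/2$, both of the following hold:

* Each of the first two step runs, if it is made, crashes.
* The first coin run, if it is made, does not add $j$.

Suppose that both hold and that $\varphi(x_K)=0$. We derive a contradiction from the four digits.

The last digit vanishes and $x_z\le1$, so at most one step run is made. Thus no step run adds a token.

The third digit starts at 0 or 1. Each coin run lowers it, and nothing raises it. So at most one coin run is made. If there is one, the head token in $x$ belongs to a coin state, and the non-coin token that the run adds is absent from $x$.

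Consequently all non-spare entries of $x_K$ are at most 1, and entry $j$ is negative. By the second digit, the positive and negative entries have the same total size $m\ge1$. By the first digit, a sum of $m$ distinct powers of two equals a sum of $m$ powers of two, possibly repeated, whose exponents are disjoint from the first ones. The common value has $m$ ones in binary. A repeated power would give fewer than $m$ ones, so the second sum also has distinct terms. This contradicts the uniqueness of binary representation. □

### Hardness in Theorem 2

Apply the construction to the machine of Fortnow and Lund. On a member of the language, Lemma 2(a) gives a policy with $1-\text{value}\le\Theta(1+\delta/3)$.

Consider a non-member. A clean play removes the head token, so it contains a crash or simulates an accepting computation. The legal prefix of a play has at most $N$ step runs, and so contains a crash with probability at most $Np=1/6$. The policy's choices during this prefix define a strategy for the machine, so the prefix reaches acceptance with probability at most $1/3$. Lemma 2(b) now gives $1-\text{value}\ge\Theta(1+\delta/2)$ for every policy.

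We have $\lambda^K\ge1/4$ and $\Phi(x_0)\le2$, so the two bounds differ by at least $\delta/48$. Repeated squaring with $O(\log K+\log(1/\delta))$ bits of precision approximates $\Theta$ to within $\delta/1000$. A rational threshold separating the two cases is therefore computable in polynomial time. □

### Proof of Theorem 3

By the time hierarchy theorem, there is a language $L$ in $\mathrm{DTIME}(2^{O(n)})$ but not in $\mathrm{DTIME}(2^n)$. Take linear-space alternating machines for $L$ and its complement, clocked so that every branch halts. Replace universal branching by coins. An input is then in the respective language exactly when some strategy accepts with probability 1.

Combine them into one machine whose first move chooses which of the two to simulate. The simulation makes a fixed number $2^{O(n)}$ of full sweeps over $s=O(n)$ cells, counted on a separate track. Each sweep tosses one coin and simulates at most one move. Thus all computations have the same length $N=2^{O(n)}$, computable in polynomial time, and make a choice-state move at every cell. Exactly one of the two first moves permits acceptance with probability 1, and it tells whether the input is in $L$.

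By Lemma 2, the minimum of $E[\Lambda]$ is 1, and all plays of an optimal policy are clean. Each crash-free play of such a policy spends $N$ runs on an accepting computation and the other $s+2$ on erasers. This restricts its first run:

* It is not idle, since all $K$ runs are needed.
* It does not erase a head or cell token, since the computation could not then be completed legally.
* It does not erase the spare, since the first step run might then crash and leave a negative count.

So the first run is one of the machine's two first moves. It is the correct one, because every crash-free play accepts.

Finally, $d=O(n)$ and $K=2^{O(n)}$, so $T\le2^{kn}$ for a constant $k$. The constructed input has length polynomial in $n$. An algorithm as in the theorem, with $c=1/(2k)$, would decide $L$ in time $2^{n/2}n^{O(1)}$. This is a contradiction. □

## Appendix C: Hardness in Theorem 4

For a language in PSPACE, take a deterministic polynomial-space machine that runs forever on members and otherwise halts in fewer than $N=2^{\mathrm{poly}(n)}$ moves. We may assume that every move shifts the head and, using two copies of the alphabet, changes the scanned symbol.

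Represent configurations by cell and head tokens as in Appendix B, without the spare. Let $x_0$ be the initial configuration. Number the (position, transition) pairs $1,\dots,m$, and let $u_a$ be the change that pair $a$ makes to the token vector. It has two entries $+1$ and two entries $-1$.

For a sequence $a_1,a_2,\dots$, put $x_i=x_0+u_{a_1}+\dots+u_{a_i}$ and

$$F_i=\sum_jx_{i,j}(x_{i,j}-1)=\sum_{r\le i}\ell(a_r)+2\sum_{r<r'\le i}\langle u_{a_r},u_{a_{r'}}\rangle,$$

where $\ell(a)=4+2\langle x_0,u_a\rangle\in[0,8]$. Each $F_i$ is a non-negative integer. If $x_{i-1}$ is a configuration, then $F_i=0$ exactly when $a_i$ is its next move. So on a member, some sequence has all $F_i=0$. On a non-member, every sequence has $F_i\ge1$ for some $i\le N$.

**The agents.** Let $h=4m+1$ and $D=16(4m+2)$, and enlarge $N$ so that $N\ge\max(D,200)$. Set $L=N^2$, $p=N^{-11}$, and $T=L(h+1)$. For $a,b\le m$, define

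$$g(a,b)=g(2m+1-a,b)=\frac{4+\langle u_a,u_b\rangle}{8}\in[0,1].$$

Let $J_b$ be a random variable on $\{0,\dots,2m\}$ with

$$\Pr[J_b<j]=\frac{j+g(j,b)}{2m+1}\qquad(1\le j\le2m).$$

These values are non-decreasing in $j$ and at most 1, so $J_b$ exists.

Each agent $a\in\{1,\dots,m\}$ scores 1 with probability $1/N$, and 0 otherwise. Its runtime is $1+LU$, where the *delay* $U$ is:

* *low*, uniform on $\{a,2m+1-a\}$, with probability $p/2$;
* *high*, equal to $h-J_a$, with probability $p/2$;
* *fatal*, equal to $h+1$, with probability $p^2\ell(a)/D$;
* zero otherwise.

For $i\le L$, run $i$ counts exactly when the first $i$ delays sum to at most $h$.

**Missing the deadline.** Two low delays never sum to more than $h$, and two high delays always do. A low delay of $a$ and a high delay of $b$ do so with probability $1/2+g(a,b)/(2m+1)$. Hence a run of $a$ and a run of $b$ have non-fatal delays with sum above $h$ with probability

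$$p^2\left(\frac12+\frac{g(a,b)}{4m+2}\right)=p^2\left(\kappa+\frac{2\langle u_a,u_b\rangle}{D}\right),\qquad\kappa=\frac12+\frac8D.$$

For the first $i\le L$ runs, consider these pair events together with the events that a single delay is fatal. There are at most $L^2$ events, and their probabilities sum to $p^2(\kappa\binom i2+F_i/D)$. Any two occur together with probability at most $p^3$. Missing the deadline without any of them requires three low or high delays, which has probability at most $L^3p^3$. The Bonferroni inequalities give

$$\left|\Pr[\text{run }i\text{ does not count}]-p^2\left(\kappa\binom i2+\frac{F_i}{D}\right)\right|\le L^4p^3=\frac{p^2}{N^3}.$$

**The value.** Extending a sequence never hurts, so take it to be infinite. The first score of 1 occurs at run $i$ with probability $w_i=N^{-1}(1-1/N)^{i-1}$, independently of the runtimes. Thus

$$1-\text{value}=\sum_iw_i\Pr[\text{run }i\text{ does not count}].$$

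The geometric distribution satisfies

$$\sum_iw_i\binom i2=N(N-1),\qquad\sum_{i>L}w_i\le e^{-N},\qquad\sum_{i>L}w_i\binom i2\le2N^4e^{-N}.$$

Also $2N^4p^2\le1$ and $e^{-N}\le N^{-25}=p^2/N^3$. With $V=1-p^2\kappa N(N-1)$, it follows that

$$\left|\text{value}-V+\frac{p^2}{D}\sum_{i\le L}w_iF_i\right|\le\frac{2p^2}{N^3}.$$

Let $\theta=V-2p^2/N^3$. On a member, some sequence has value at least $\theta$. On a non-member, we use $w_i\ge1/(3N)$ for $i\le N$. Every sequence then has value at most $\theta+4p^2/N^3-p^2/(3N^2)<\theta$. □

## Appendix D: Upper Bounds

Let $n$ be the input length, and let $D$ be a common denominator of all scores and probabilities. Let $OPT(t,c)$ be the optimal sequential value with remaining time $t$ and vector $c$ of best scores.

**Theorem 2.** There are $2^{\mathrm{poly}(n)}$ states $(t,c)$. By induction, $D^{2t+1}OPT(t,c)$ is an integer with $2^{\mathrm{poly}(n)}$ bits. The dynamic program of Shperberg, Shimony, and Yehezkel (2019) therefore runs in exponential time. □

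The two PSPACE bounds use the standard composition of space-bounded computations. A *stage* reads a table of length $2^{\mathrm{poly}(n)}$ and writes another on a write-only tape, using $\mathrm{poly}(n)$ work space. Polynomially many stages with common size bounds can be composed in polynomial space, by recomputing each table symbol whenever it is read. Comparison, multiplication and iterated addition of integers need only logarithmic space. A stage can thus apply them to exponentially long numbers.

**Theorem 1.** With deterministic runtimes, $U(t,c)=D^{t+1}OPT(t,c)$ is an integer with $2^{\mathrm{poly}(n)}$ bits. Define the *rank* of $c$ as the sum of the positions of its entries in the sorted list of possible scores. There are polynomially many ranks, and each improvement raises the rank. We tabulate $U$ in decreasing order of rank, treating all vectors of one rank together.

Fix $c$, and suppose that the higher ranks are tabulated. A run with runtime $w\le t$ has scaled value $\alpha U(t-w,c)+\beta$. Here $\alpha$ is $D^w$ times the probability of no improvement, and $\beta$ collects the improving outcomes. Both are known non-negative integers.

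Represent this run by an edge from $t$ to $t-w$, labeled with the map $y\mapsto\alpha y+\beta$. Represent stopping by an edge to a sink $\bot$, labeled with the constant $D^{t+1}\sum_lc_l$. Let $f^h_{t,t'}$ be the pointwise maximum of the composed labels over all paths from $t$ to $t'$ with at most $2^h$ edges. The empty path is allowed, and pairs with no path are omitted. These functions are convex, non-decreasing and piecewise linear, and

$$f^{h+1}_{t,t'}=\max_r f^h_{t,r}\circ f^h_{r,t'}.$$

For $h=\lceil\log_2(T+1)\rceil$ we have $U(t,c)=f^h_{t,\bot}(0)$.

Store each function as the list of lines on its upper envelope. Suppose that each $f^h$ has at most $L_h$ lines. A composition of two has at most $2L_h$ pieces, since the inner function is monotone. In a maximum of convex functions, each line contributes at most one piece. Hence $L_{h+1}\le2(T+2)L_h$. As $L_0\le|A||I|+1$ and $h=O(\log T)$, all lists have length $2^{\mathrm{poly}(n)}$. Each line is a composition of at most $T+1$ labels, so its coefficients have $2^{\mathrm{poly}(n)}$ bits.

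Each doubling takes a constant number of stages. List all compositions of two lines, and remove duplicates. Then remove each line that nowhere exceeds the maximum of one or two others, which is tested by cross-multiplication. By Helly's theorem for intervals, exactly the lines of the envelope remain.

Each rank thus takes $O(\log T)$ stages. A final comparison of $U(T,\mathbf 0)$ with $D^{T+1}\theta$ decides the problem. □

**Theorem 4.** At most $T$ runs count. Describe a multiset of at most $T$ runs by its vector $k$ of multiplicities; there are $2^{\mathrm{poly}(n)}$ such vectors. Let $g(k)$ be the probability that the total runtime is at most $T$. Let $M(k)$ be the expected score if all these runs count. Scores are independent of runtimes, so a sequence whose prefixes have vectors $k_0,k_1,\dots$ has value

$$\sum_{i\ge1}g(k_i)\left(M(k_i)-M(k_{i-1})\right).$$

The distributions of total runtime and of best scores for multisets of size at most $2^{h+1}$ follow in one stage from those for size at most $2^h$, by splitting each multiset in two. So $g$ and $M$ can be tabulated in $O(\log T)$ stages.

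The optimum is now the weight of a longest path from $\mathbf 0$ in the acyclic graph of vectors $k$. Paths have at most $T$ edges, and the edge weights become integers when multiplied by $D^{2T+1}$. Another $O(\log T)$ stages of $(\max,+)$ matrix squaring find the optimum. □
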